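# How many corner cuts are needed? Exponential lower bounds from stable sets in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch-and-cut for 0/1 programs, in the original variables, when it may branch on any split disjunction and add any inequality valid for the corner polyhedron of any basis. For some $\delta>0$ there are 3-uniform hypergraphs on $n$ vertices for which it needs $2^{n^\delta}$ nodes and cuts to bound the stability number within a factor $n^\delta$. For each fixed $k\ge3$ and $\varepsilon\in(0,1)$, a bound of this form holds for some $k$-uniform hypergraphs even if each cut may use $n^{k-1-\varepsilon}$ constraints. The exponent $k-1$ is best possible. We also prove exponential bounds for random hypergraphs of large constant uniformity and suitable density, and for proving optimality in graphs with cuts that use $n^{1-\varepsilon}$ constraints.

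*Keywords:* Stable set, corner relaxation, cutting planes, branch-and-cut

## 1. Motivation

Consider a 0/1 program
$$\max\{cx : Ax\le b,\ x\in\{0,1\}^n\},$$
where $Ax\le b$ includes the bounds on the variables. A basis of its linear programming (LP) relaxation singles out $n$ inequalities, those with a nonbasic slack. The convex hull of the integer points satisfying these inequalities is Gomory's *corner polyhedron* [1]. Gomory mixed-integer cuts, intersection cuts from lattice-free sets and the group cuts of Gomory and Johnson [2] are all valid for a corner polyhedron, however many tableau rows they use. Corner polyhedra therefore limit what this whole theory can deliver.

Fischetti and Monaci [3] measured their strength on benchmark instances. Cornuéjols, Michini and Nannicini [4] analyzed it for the edge formulation of the stable set problem and found that:

- A single corner polyhedron may hardly improve the LP bound.
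- Combining several bases, or adding corner cuts to the LP, can do much better.
- The strict corner relaxation, which keeps every constraint tight at the LP optimum, attains the integer optimum.

These findings concern the bases of the first LP. A solver goes on to new bases that contain its earlier cuts, and it branches. Suppose an oracle supplied any valid inequality for any corner polyhedron at any stage. Would a moderate number of cuts and nodes then give a good bound? NP-hardness does not answer this question, because the oracle itself solves NP-hard problems.

Exponential lower bounds on compact programs are known for Chvátal–Gomory cuts [5], split cuts [6], arbitrary consequences of two inequalities [7], and branching on general disjunctions [8]. They rest on interpolation by monotone real circuits. There a cut that uses $K$ constraints becomes a gate with $K$ inputs, and a gate that reads all inputs can compute any monotone function. This obstructs the method for corner cuts, where $K=n$. For multi-row cuts, Bodur et al. [9] prove rank bounds that are logarithmic in the integrality gap. For random formulas with clauses of logarithmic length, exponential cutting plane bounds are proved in [10, 11]. We know of no earlier superpolynomial bound for unrestricted corner cuts on a pure 0/1 program with polynomially many constraints.

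We answer the question in the negative, already for packing problems with three variables per constraint. Exponentially many steps are needed even to come within a small power of $n$ of the optimum. This remains true if the corner relaxation keeps the bounds on its basic variables, whose loss is a natural explanation for its weakness on binary problems. We also determine how many constraints a cut must use to escape such bounds. With $k$ variables per packing constraint, the threshold is $n^{k-1}$, up to a factor $n^{\varepsilon}$. Graphs are thus the one case in which the $n$ constraints of a basis reach the threshold.

The proofs draw on proof complexity. Deleting a few inputs for each line of a proof is the bottleneck method of Haken and Cook [12], developed further in [13, 14]. Lemma 3.1 is a many-party relative of the triangle decomposition of [13]; many parties were also used in [15]. Dense sets come from [16], and the spread lemma was brought to this area in [17]. Recursing into the smaller subtree of a branching appears in [8]. The main new step is to show that a suitable product set cannot be covered by the violation sets of $K$ derived inequalities, even when $K$ is much larger than the dimension.

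## 2. Main Results

Let $H=(V,E)$ be a $k$-uniform hypergraph with $n$ vertices. A set of vertices is *stable* if it contains no edge. The largest size of a stable set is
$$\alpha(H)=\max\Big\{\mathbf 1^Tx:\ \sum_{v\in e}x_v\le k-1\ \ \forall e\in E,\quad 0\le x\le 1,\quad x\in\mathbb Z^n\Big\}.\tag{STAB}$$
For $k=2$ this is the edge formulation studied in [4].

An inequality is a *$K$-constraint cut* for a system of inequalities if it holds at all 0/1 solutions of some subsystem of at most $K$ inequalities. Every inequality valid for a corner polyhedron is an $n$-constraint cut. The basis may be infeasible, and it may contain redundant rows.

A *branch-and-cut proof with $K$-constraint cuts* is a binary tree with a system of inequalities at each node.

- The root starts with the inequalities of (STAB).
- Each node appends a sequence of inequalities, each a $K$-constraint cut for the system obtained so far.
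- The two children of a node start with its final system, together with $\pi^Tx\le\pi_0$ and $\pi^Tx\ge\pi_0+1$ respectively, for some integral $(\pi,\pi_0)$.

The tree *proves the bound $z$* if the final LP at each leaf is infeasible or has value at most $z$. Its *size* is the number of nodes plus the number of cuts. Coefficients are unrestricted.

**Theorem 2.1.** *Fix $k\ge3$ and $0<\varepsilon<1$, and let $\delta=\varepsilon/(200k^2)$. For infinitely many $n$ there is a $k$-uniform hypergraph $H$ on $n$ vertices such that every branch-and-cut proof with $n^{k-1-\varepsilon}$-constraint cuts of a bound $z\le n^\delta\alpha(H)$ has size at least $2^{n^\delta}$. In particular, this holds for proofs with arbitrary corner cuts.*

**Theorem 2.2.** *Fix $\beta\ge10$ and $k\ge100\beta$, and let $\delta=\beta/(25k)$. Let $H$ contain each $k$-subset of $n$ vertices independently with probability $n^{\beta-k}$. With probability tending to 1, every branch-and-cut proof with $n^{\beta/3}$-constraint cuts of a bound $z\le n^\delta\alpha(H)$ has size at least $2^{n^\delta}$.*

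**Theorem 2.3.** *For each $0<\varepsilon<1$ there are $\delta>0$ and, for infinitely many $n$, a graph $G$ on $n$ vertices such that every branch-and-cut proof with $n^{1-\varepsilon}$-constraint cuts of the bound $\alpha(G)$ has size at least $2^{n^\delta}$.*

An elementary aggregation shows that $\varepsilon$ cannot be removed from Theorems 2.1 and 2.3.

**Proposition 2.1.** *For every $k$-uniform hypergraph with $k\ge2$, the bound $\alpha(H)$ can be proved without branching by at most $n^{k-1}+1$ cuts, each an $n^{k-1}$-constraint cut.*

Finally, we iterate the intersection closure of [4]. Let $C_0$ be the LP relaxation of (STAB). Given any finite rational system describing $C_i$, let $C_{i+1}$ be the intersection of the corner polyhedra of all its bases.

**Theorem 2.4.** *For the hypergraphs of Theorem 2.1 with $n$ large, $\max\{\mathbf 1^Tx:x\in C_i\}>n^\delta\alpha(H)$ for all $i\le n^{\delta/2}$.*

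All instances are obtained by the probabilistic method, and we have not optimized $\delta$.

## 3. Reduction to a covering property

In this section we reduce lower bounds for entire proofs to a statement about a single cut.

Let a set $U$ be divided into $q$ *parts* $U_1,\dots,U_q$, and each part into $t$ *blocks* of $M$ elements. Let $\Omega_j$ consist of the subsets of $U_j$ with exactly one element in each of its blocks. A *selection* is a point $\xi=(\xi_1,\dots,\xi_q)$ of $\Omega=\prod_j\Omega_j$, and we identify it with $\bigcup_j\xi_j$. Let $\mathcal F$ be a family of nonempty *forbidden* subsets of $U$. A subset of $U$ is *allowed* if it contains no forbidden set. Fix a positive integer $s$.

**Definition 3.1.** A nonempty $X_j\subseteq\Omega_j$ is *$\lambda$-dense with core $P_j$* if all its members contain $P_j$, and each $Q\subseteq U_j\setminus P_j$ is contained in at most a fraction $(\lambda/M)^{|Q|}$ of them. A *box* is a product $X=\prod_jX_j$ of 4-dense sets with cores $P_j$, such that each $|P_j|\le s$ and $P=\bigcup_jP_j$ is allowed. We call $P$ the core of the box.

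A subset containing at least half of a $\lambda$-dense set is $2\lambda$-dense with the same core.

**Definition 3.2.** A *threshold set* is a set $T=\{\xi\in\Omega:\sum_jf_j(\xi_j)>b\}$, where the $f_j$ are arbitrary real functions. It is *certified* on a product set $A=\prod_jA_j$ if there are maps $g_j$ on $A_j$, with $g_j(\xi_j)\subseteq\xi_j$ and $|g_j(\xi_j)|\le s$, such that $\bigcup_jg_j(\xi_j)$ contains a forbidden set for every $\xi\in T\cap A$.

A set certified on $A$ is certified on every product subset of $A$.

**Definition 3.3.** The family $\mathcal F$ is *$(s,K)$-robust* if no box $X$ is covered by $K$ or fewer threshold sets certified on $X$.

For $Y\subseteq\Omega_j$ and $P\subseteq U_j$, let $Y[P]$ be the set of members of $Y$ containing $P$. Define the *weight*
$$w(Y,P)=\frac{|Y[P]|}{M^t}\Big(\frac M2\Big)^{|P|}.$$
Note that $w(Y,P)\le2^{-|P|}$.

**Lemma 3.1.** *Let $T$ be a threshold set, $A$ a product set, and $\eta\ge2^{-s}$. At least one of the following holds:*

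*(a) $T\cap A$ contains a box whose factors $X_j$ are 2-dense and satisfy $w(X_j,P_j)\ge\eta$.*

*(b) There are sets $D_j\subseteq A_j$, with $w(D_j,P)<\eta$ for all $P$, such that $T$ is certified on $\prod_j(A_j\setminus D_j)$.*

*Proof.* Call $\xi_j\in A_j$ *regular* if there is a 2-dense set
$$X_j\subseteq\{\xi'_j\in A_j:f_j(\xi'_j)\ge f_j(\xi_j)\}$$
with a core $P_j\subseteq\xi_j$ such that $w(X_j,P_j)\ge\eta$. The last condition forces $|P_j|\le s$. Let $D_j$ consist of the members of $A_j$ that are not regular.

Choose $P$ to maximize $w(D_j,P)$, and suppose the maximum is at least $\eta$. For $Q$ disjoint from $P$, maximality gives $|D_j[P\cup Q]|\le(2/M)^{|Q|}|D_j[P]|$. So $D_j[P]$ is 2-dense with core $P$ and has weight at least $\eta$. A member of $D_j[P]$ minimizing $f_j$ is then regular, a contradiction. Hence $w(D_j,P)<\eta$ for all $P$.

For each regular $\xi_j$, fix a pair $(X_j,P_j)$ as above and put $g_j(\xi_j)=P_j$. Suppose some $\xi\in T$ has all coordinates regular and $\bigcup_jg_j(\xi_j)$ allowed. The product of the corresponding sets $X_j$ is then a box, and it lies in $T\cap A$ because no $f_j$ decreases. This gives (a). If there is no such $\xi$, the maps $g_j$ give (b). ∎

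Now consider an instance of (STAB) and a map $\varphi:\Omega\to\{0,1\}^n$, each coordinate of which depends on at most one $\xi_j$. The *violation set* of a linear inequality consists of the $\xi$ for which $\varphi(\xi)$ violates it. This is a threshold set. We call an inequality certified when its violation set is certified.

We say that $\varphi$ is an *embedding of value $z_0$* if, in addition, $\mathbf 1^T\varphi(\xi)=z_0$ for all $\xi$, and the violation set of each inequality of (STAB) is either empty or equal to $\{\xi:e\subseteq\xi\}$ for some $e\in\mathcal F$ with $|e|\le s$.

**Theorem 3.1.** *Suppose $\mathcal F$ is $(s,K)$-robust with $K\ge2$, and there is an embedding of value $z_0$. Then every branch-and-cut proof with $K$-constraint cuts of a bound $z<z_0$ has size greater than $2^{\sqrt s-1}-n-1$.*

*Proof.* At each leaf, LP duality gives a nonnegative combination of at most $n+1$ inequalities that implies $\mathbf 1^Tx\le z$. Forming it one term at a time, we append at most $n+1$ cuts to the leaf, the last being $\mathbf 1^Tx\le z$.

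Let $L$ be the original size plus $n+1$. There are at most $L$ leaves, and at most $L$ cuts and branchings on any path from the root. Suppose $\log_2(2L)\le\sqrt s$, and put $\eta_i=(2L)^{-i}$.

At each branching, call the child with fewer leaves below it *light* and the other *heavy*, breaking ties arbitrarily. The *level* of a node is the number of light nodes on its path from the root. Every level $i$ is at most $\log_2L$, so $\eta_{i+1}\ge2^{-s}$.

Call a node of level $i$ *open* if all the inequalities it starts with are certified on some common box with 2-dense factors of weight at least $\eta_i$. The root is open: take the box $\Omega$ with empty core, and the maps $g_j(\xi_j)=\xi_j\cap e$.

Choose an open node of maximum level $i$, with its box $X$, and follow heavy children from it to a leaf. Start with $A=X$. We process the new inequalities on this path in order, shrinking $A$ so that all inequalities seen so far are certified on $A$. To process one, apply Lemma 3.1 to its violation set $T$ with $\eta=\eta_{i+1}$. Alternative (a) is impossible in both cases:

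- If the inequality is a cut, then $T$ is covered by at most $K$ violation sets certified on $A$. A box in $T\cap A$ would contradict robustness.
- If it is the branching inequality of a heavy child, then the branching inequality of the light sibling holds throughout $T$. That inequality is therefore vacuously certified on any box in $T\cap A$. Alternative (a) would make the sibling open, and its level is $i+1$.

So (b) holds, and we replace each $A_j$ by $A_j\setminus D_j$.

Each removed set satisfies $D_j\subseteq X_j$ and $w(D_j,P_j)<\eta_{i+1}\le w(X_j,P_j)/(2L)$. Hence $|D_j|<|X_j|/(2L)$. At the end of the path we have $|A_j|\ge|X_j|/2$, so $A$ is a box. The last cut is certified on $A$, and its violation set is all of $\Omega$. This contradicts robustness. ∎

## 4. Three probabilistic tools

From now on, $k$, $\varepsilon$ and $\beta$ are fixed and $s$ is sufficiently large. "With high probability" means with probability tending to 1. We use the Chernoff bounds $\Pr(Y\ge2\mu)\le e^{-\mu/3}$ and $\Pr(Y\le\mu/2)\le e^{-\mu/8}$ for a binomial variable $Y$ of mean $\mu$. A *$p$-random* subset contains each element independently with probability $p$.

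The first tool is the spread lemma [18, 19], in the form of [20, Theorem 1.2].

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $t\ge2$ and $\kappa>1$. Let $S$ be a random subset of a finite set, with $|S|\le t$ and $\Pr(Q\subseteq S)\le\kappa^{-|Q|}$ for all $Q$. If $C(\log t)/\kappa\le p\le1$, then a $p$-random subset contains a set in the support of $S$ with probability at least $0.9$.*

**Lemma 4.1.** *Let $\nu_j$ be a probability distribution on $\Omega_j$ for each $j$, and suppose that at most $K$ threshold sets cover the product of the supports. Let $\tau>0$ and a positive integer $d$ satisfy $K(q\tau)^d<1$. Then one of the threshold sets contains a product $\prod_jY_j$ of nonempty subsets of the supports, with $\nu_j(Y_j)>\tau$ for all but at most $d-1$ indices $j$.*

*Proof.* For a threshold set with functions $f_j$, let $Y_j(\xi_j)$ consist of the $\xi'_j$ in the support of $\nu_j$ with $f_j(\xi'_j)\ge f_j(\xi_j)$. The set of $\xi_j$ in the support with $\nu_j(Y_j(\xi_j))\le\tau$ has measure at most $\tau$. Indeed, if it is nonempty, it lies in $Y_j(\xi_j^*)$ for its member $\xi_j^*$ minimizing $f_j$.

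Draw $\xi$ from $\prod_j\nu_j$. The probability that some threshold set has $d$ indices with $\nu_j(Y_j(\xi_j))\le\tau$ is at most $K(q\tau)^d<1$. Fix $\xi$ for which this does not happen, and a threshold set containing $\xi$. That set contains the corresponding product $\prod_jY_j(\xi_j)$. ∎

**Lemma 4.2.** *Let $\Gamma$ be a random graph on $s^{O(1)}$ vertices whose edges appear independently, each with probability at most $\rho\le1$. Let $\sigma,R$ be positive integers with $\rho\sigma R\ge s$. With probability at least $1-e^{-s}$,*
$$\sum_{ab\in\Gamma}y_ay_b\le2\rho\sigma^2\quad\text{whenever}\quad0\le y\le1/R\ \text{ and }\ \sum_ay_a\le\sigma.\tag{1}$$

*Proof.* Put $u=\sigma R\ge s$. Given two sets of at most $u$ vertices, more than $2\rho u^2$ edges join them with probability at most $e^{-\rho u^2/3}\le e^{-su/3}$. There are $e^{O(u\log s)}$ pairs of such sets, so with probability at least $1-e^{-s}$ no pair has that many edges.

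In that case the bilinear form of the adjacency matrix is at most $4\rho u^2$ on any two incidence vectors of such sets. The vector $Ry$ is a convex combination of these incidence vectors. Hence $2R^2\sum_{ab\in\Gamma}y_ay_b\le4\rho u^2$, which is (1). ∎

## 5. Cutting with nearly $n^{k-1}$ constraints

We first show that $n^{k-1}$ constraints suffice.

*Proof of Proposition 2.1.* For a set $S$ of $k-1$ vertices, let $N(S)=\{v:S\cup\{v\}\in E\}$. Summing the at most $n$ constraints of the edges containing $S$ gives
$$|N(S)|\sum_{v\in S}x_v+\sum_{v\in N(S)}x_v\le(k-1)|N(S)|.$$
A 0/1 solution that equals 1 on $S$ must vanish on $N(S)$. So the 0/1 solutions of these at most $n^{k-1}$ cuts are exactly the stable sets, and one more cut gives $\mathbf 1^Tx\le\alpha(H)$. ∎

We now construct the hypergraphs of Theorem 2.1. Put $c=\lceil40k^2/\varepsilon\rceil$ and
$$q=s,\qquad t=s^{32k},\qquad N=s^c,\qquad M=s^5N,\qquad n=qtM=s^{c+32k+6},$$
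$$\sigma=qs=s^2,\qquad\rho=s^{-2k-1},\qquad R=s^{2k}.$$
Take $V=U$, and divide each block into $s^5$ *types* of $N$ vertices. We begin with a sparse hypergraph on the types, obtained by the deletion method of Erdős [21].

**Lemma 5.1.** *There is a $k$-uniform hypergraph $H_0$ on the types such that:*

*(i) the types of each edge lie in $k$ different parts;*

*(ii) the incidence graph of types and edges has no cycle of length at most 8;*

*(iii) any $2kt$ types from different blocks span at least $s^{2k+3}t/4$ edges.*

*Proof.* There are $n_0=s^6t$ types. Include each $k$-set satisfying (i) independently with probability $p_0=s^{2k+3}/t^{k-1}$.

A set as in (iii) has at most $t$ types in each part, so it contains at least $(kt)^k/k!\ge t^k$ candidate edges. It spans fewer than $s^{2k+3}t/2$ edges with probability at most $\exp(-s^{2k+3}t/8)$. There are only $e^{O(t\log s)}$ such sets, so with high probability none spans that few.

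The expected number of cycles of length $2\ell$ in the incidence graph is at most $(n_0^{k-1}p_0)^\ell=s^{(8k-3)\ell}$. For $\ell\le4$ this is $o(t)$. With high probability we can therefore destroy all these cycles by deleting at most $t$ edges, and (iii) holds afterwards. ∎

For each edge of $H_0$ and each choice of one vertex from each of its types, put the resulting $k$-set into $\mathcal F$ independently with probability $\rho$. The edges of $H$ are the members of $\mathcal F$ and all $k$-sets with two vertices in one block. For a set $Q$ of $k-2$ vertices, let $\Gamma_Q$ be the graph of pairs $ab$ with $Q\cup\{a,b\}\in\mathcal F$.

**Lemma 5.2.** *With high probability, $\alpha(H)<2kt$ and every $\Gamma_Q$ satisfies (1).*

*Proof.* A stable set of size $2kt$ has its vertices in different blocks. By Lemma 5.1(iii), a given set of $2kt$ vertices in different blocks is allowed with probability at most $\exp(-s^2t/4)$. There are at most $n^{2kt}=e^{O(t\log s)}$ such sets. The second assertion follows from Lemma 4.2, since $\rho\sigma R=s$ and there are $s^{O(1)}$ sets $Q$. ∎

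Fix $H$ with these properties. A typical selection in a box may contain many forbidden sets that meet the core, so a union bound cannot exclude them. The next lemma excludes all of them while keeping the parts independent.

**Lemma 5.3.** *For every box $X$ with core $P$ there are distributions $\nu_j$ on $X_j$ such that:*

*(i) no selection in the product of their supports contains a forbidden set meeting $P$;*

*(ii) $\nu_j(\{\xi_j:v\in\xi_j\})\le1/N$ for every $v\in U_j\setminus P$.*

*Proof.* Let $I$ be the set of types of the vertices of $P$, so $|I|\le s^2$. Call an edge of $H_0$ *exposed* if it meets $I$. Let $B$ consist of the types outside $I$ that lie in two exposed edges, or in an edge with at least two types in $I$.

By Lemma 5.1(ii), two edges share at most one type, and two types are joined by at most one path of length at most 4 in the incidence graph. Each member of $B$ therefore arises from a pair of distinct types of $I$, and each pair accounts for at most $k$ members. Thus $|B|\le ks^4$.

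Let $U'_j$ be the set of vertices of $U_j$ whose type is outside $I\cup B$. Let $X'_j=\{\xi_j\in X_j:\xi_j\setminus P\subseteq U'_j\}$. A vertex of $\xi_j\setminus P$ lies in a block that misses $P$, so its type is never in $I$. By density, $X'_j$ omits at most a fraction $ks^4N\cdot4/M=4k/s$ of $X_j$. Hence $X'_j$ is 8-dense.

Call $W\subseteq U'_j$ *successful* if it contains $\xi_j\setminus P$ for some $\xi_j\in X'_j$. Put $p=1/(4N)$. Apply Theorem 4.1 with $\kappa=M/8$ to $\lceil\log_24q\rceil$ independent random subsets, and take their union. Since $p\kappa=s^5/32$ exceeds $C\lceil\log_24q\rceil\log t$, we obtain
$$\Pr(\text{a $p$-random subset of $U'_j$ is not successful})\le\frac1{4q}.\tag{2}$$

Next we discard types at random. For each edge of $H_0$ with exactly one type in $I$, designate two of its other types, which is possible since $k\ge3$. Toss a fair coin to decide which of the two is discarded. Discard each undesignated type outside $I\cup B$ with probability $1/2$, using a coin of its own. Let $Z$ be the set of types outside $I\cup B$ that survive.

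A type outside $I\cup B$ is designated at most once, and two types sharing a coin lie in different parts. So *within each part*, the types outside $I\cup B$ belong to $Z$ independently with probability $1/2$.

Given $Z$, we generate $W_j\subseteq U'_j$ as follows. Let $a\le Np=1/4$ be the probability that a $p$-random subset of one type is nonempty. Independently for each type of part $j$ in $Z$, with probability $2a$ put into $W_j$ a $p$-random subset of that type conditioned to be nonempty. Put nothing else into $W_j$. Averaged over $Z$, the set $W_j$ is a $p$-random subset of $U'_j$. Moreover, all its vertices have types in $Z$, and $\Pr(v\in W_j\mid Z)\le2p$.

By (2) and Markov's inequality, the probability over $Z$ that $\Pr(W_j\text{ is successful}\mid Z)<1/2$ is at most $1/(2q)$. We can therefore fix $Z$ so that every $W_j$ is successful with conditional probability at least $1/2$.

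Order $X'_j$ arbitrarily. Given this $Z$ and the success of $W_j$, let $\nu_j$ be the distribution of the first $\xi_j\in X'_j$ with $\xi_j\setminus P\subseteq W_j$. A vertex outside $P$ then has probability at most $4p=1/N$. This proves (ii).

For (i), let $\xi$ lie in the product of the supports, and suppose that a forbidden set $e\subseteq\xi$ meets $P$. The types of $e$ form an exposed edge. The set $e\setminus P$ is nonempty because $P$ is allowed, and all its vertices have types in $Z$. If the exposed edge has at least two types in $I$, its types outside $I$ are in $B$. If it has exactly one, then one of its other types was discarded. Both cases are contradictions. ∎

**Theorem 5.1.** *The family $\mathcal F$ is $(s,n^{k-1-\varepsilon})$-robust.*

*Proof.* Put $K=n^{k-1-\varepsilon}$, and suppose a box $X$ with core $P$ is covered by at most $K$ threshold sets certified on $X$. Take the distributions of Lemma 5.3 and put $\tau=R/N$. Then
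$$\log_s\big(K(q\tau)^{k-1}\big)=(k-1)(34k+7)-\varepsilon(c+32k+6)<0.$$
By Lemma 4.1, one of the threshold sets contains a product $\prod_jY_j$ of nonempty subsets of the supports, with $\nu_j(Y_j)>\tau$ outside at most $k-2$ *exceptional* parts. Let $g_j$ be the maps certifying this threshold set.

Draw the $\xi_j$ independently, each from $\nu_j$ conditioned on $Y_j$, and let $S=\bigcup_jg_j(\xi_j)$. By certification, $S$ always contains a forbidden set.

Put $y_v=\Pr(v\in S)$ for $v\notin P$, and $y_v=0$ for $v\in P$. Then $\sum_vy_v\le qs=\sigma$. Let $y'$ be obtained from $y$ by setting the coordinates in exceptional parts to zero. Lemma 5.3(ii) gives $y'\le1/(N\tau)=1/R$.

By Lemma 5.3(i), no forbidden set in $S$ meets $P$. Every forbidden set has its vertices in $k$ different parts, which are independent, and at least two of these parts are not exceptional. By (1), the expected number of forbidden sets in $S$ is
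$$\sum_{e\in\mathcal F}\prod_{v\in e}y_v\le\sum_{|Q|=k-2}\Big(\prod_{v\in Q}y_v\Big)\sum_{ab\in\Gamma_Q}y'_ay'_b\le\sigma^{k-2}\cdot2\rho\sigma^2=\frac2s<1.$$
This is a contradiction. ∎

The map sending a selection to its incidence vector is an embedding of value $qt>\frac{s}{2k}\alpha(H)$. Since $c+32k+6\le52k^2/\varepsilon$, we have $\sqrt s\ge n^{\varepsilon/(104k^2)}$. Theorem 2.1 now follows from Theorems 3.1 and 5.1.

## 6. Cutting on a random hypergraph

Let $H$ be as in Theorem 2.2. Put $\theta=\beta/k\le1/100$ and
$$M=\lceil n^{0.8\theta}\rceil,\qquad q=\lceil n^{0.6\theta}\rceil,\qquad s=\lceil n^{0.1\theta}\rceil,\qquad t=\lfloor n/(qM)\rfloor,$$
$$\sigma=qs,\qquad h=\lceil2\beta\rceil,\qquad\ell=\lceil k/2\rceil.$$
Note that $\theta h\le0.021\beta$. Before sampling $H$, fix a set $U$ of $qtM$ vertices and divide it into parts and blocks. Let $\mathcal F$ consist of the edges contained in $U$.

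**Lemma 6.1.** *With high probability:*

*(i) $\alpha(H)\le n^{1-0.9\theta}$;*

*(ii) every set of at most $\sigma$ vertices meets at most $\sigma$ edges in $h$ or more vertices;*

*(iii) at most $n^\beta q^{2-\ell}$ edges have $\ell$ or more vertices in one part.*

*Proof.* (i) A set of $u=\lceil n^{1-0.9\theta}\rceil$ vertices is stable with probability at most $\exp(-\binom ukn^{\beta-k})=\exp(-\Omega(n^{\beta/10}))$. There are at most $n^u=e^{o(n)}$ such sets, and $\beta\ge10$.

(ii) For a fixed set of $\sigma$ vertices, the expected number of such edges is at most $n^\beta(\sigma/n)^h\le n^{-2}$. The probability that there are $\sigma$ or more is therefore at most $n^{-2\sigma}$. There are at most $n^\sigma$ sets.

(iii) The expected number is at most $q(n/q)^\ell n^{k-\ell}n^{\beta-k}=n^\beta q^{1-\ell}$. Apply Markov's inequality. ∎

**Theorem 6.1.** *If (ii) and (iii) hold and $n$ is large, then $\mathcal F$ is $(s,n^{\beta/3})$-robust.*

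*Proof.* Put $K=n^{\beta/3}$, and suppose a box $X$ with core $P$ is covered by at most $K$ threshold sets certified on $X$. Draw $\xi$ uniformly from $X$. For at least one of the certificates, $\bigcup_jg_j(\xi_j)$ contains an edge $e$. We distinguish three cases, and show that each has probability $o(1)$.

*Case 1: $|e\cap P|\ge h$.* By (ii) there are at most $\sigma$ such edges, and each has a vertex outside $P$. The probability that $\xi$ contains one is at most $4\sigma/M=o(1)$.

*Case 2: $|e\cap P|<h$, and $e$ has at least $\ell$ vertices in one part.* By (iii), the probability that $\xi$ contains such an edge is at most $n^\beta q^{2-\ell}(4/M)^{k-h}$. This is $O(n^\gamma)$ with
$$\gamma=\beta+1.2\theta-0.3\beta-0.8\beta+0.8\theta h<0.$$

*Case 3: $|e\cap P|<h$, and $e$ has fewer than $\ell$ vertices in every part.* Take an inclusion-minimal set $J$ of parts that together contain at least $h$ vertices of $e$. Then $|J|\le h$, and these parts contain at most $h+\ell-2$ vertices of $e$. So at least $k/2-2h$ vertices of $e$ lie outside both these parts and $P$.

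Fix the certificate and $J$, in at most $Kq^h$ ways, and condition on $(\xi_j)_{j\in J}$. The set $\bigcup_{j\in J}g_j(\xi_j)$ is now determined and has at most $\sigma$ vertices. By (ii), at most $\sigma$ candidates for $e$ remain. Since the parts are independent, each candidate lies in $\xi$ with conditional probability at most $(4/M)^{k/2-2h}$. The total probability is at most $Kq^h\sigma(4/M)^{k/2-2h}$. This is $O(n^{\gamma'})$ with
$$\gamma'=\beta/3-0.4\beta+2.2\theta h+0.7\theta<0.$$

One of the three cases must occur, so we have a contradiction. ∎

Incidence vectors of selections give an embedding of value $qt=(1-o(1))n^{1-0.8\theta}$. By Lemma 6.1(i), this exceeds $n^{\theta/25}\alpha(H)$. As $\sqrt s\ge n^{\theta/20}$, Theorem 2.2 follows from Theorems 3.1 and 6.1.

## 7. Cutting on the edge formulation

For graphs we use a conflict graph of partial selections, as in [22].

Put $r=\lceil3/\varepsilon\rceil$, and choose a prime $m$ between $s^{6r+6}$ and $2s^{6r+6}$. Index the blocks by the pairs $(i,u)\in\{1,\dots,2r\}\times\mathbb F_m$. Those with $i\le r$ form the first part and the others form the second. Thus $q=2$ and $t=rm$. Let $M=m^2$.

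A *line* is a set of blocks $\{(i,ai+b):1\le i\le2r\}$ with $a,b\in\mathbb F_m$. There are $m^2$ lines, and two blocks lie on at most one line.

For each line, declare each element of each of its blocks *active on that line*, independently with probability $s^{-3}$. Then consider each set consisting of one element from every block of a line, all active on that line. Forbid it independently with probability $\rho=s^{-5}$.

A *half* is a set with one element from each of the $r$ blocks that a line has in one part. The vertices of $G$ are the halves, so $n=2m^2M^r=2M^{r+1}$. Two halves are adjacent if their union is forbidden or has two elements in one block. Let $\Gamma$ be the graph of the edges of the first kind.

**Lemma 7.1.** *With high probability:*

*(i) $\alpha(G)<2m^2$;*

*(ii) each block has at most $2M/s^3$ elements active on any given line;*

*(iii) $\Gamma$ satisfies (1) with $\sigma=2s^2$ and $R=s^4$.*

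*Proof.* A stable set of size $2m^2$ has exactly one half for each line and part, and the union of these halves is an allowed selection. A fixed selection is allowed with probability $(1-s^{-6r-5})^{m^2}\le e^{-sm}$. There are $M^{2rm}=e^{O(m\log s)}$ selections, which proves (i). Part (ii) follows from the Chernoff bound and a union bound. Part (iii) is Lemma 4.2, applied after conditioning on the active elements. ∎

**Theorem 7.1.** *If (ii) and (iii) hold, then $\mathcal F$ is $(s,M^{r-2})$-robust.*

*Proof.* Put $K=M^{r-2}$, and suppose a box $X$ with core $P$ is covered by at most $K$ threshold sets certified on $X$.

Call a line *exposed* if at least two of its blocks meet $P$. There are at most $2s^2$ exposed lines. On each exposed line that has a block missing $P$, choose one such block and ban its elements that are active on the line. At most $4M/s$ elements are banned, so at most a fraction $16/s$ of the members of $X_j$ contain one.

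Let $\nu_j$ be uniform on the remaining members of $X_j$, which form an 8-dense set. No selection in the product of the supports contains a forbidden set on an exposed line. Such a set would either lie in $P$ or contain a banned element.

By Lemma 4.1 with $d=1$, one of the threshold sets contains a product $Y_1\times Y_2$ with both $\nu_j(Y_j)>1/(4K)$. Let $g_1,g_2$ certify it. Draw $\xi_1,\xi_2$ independently, each from $\nu_j$ conditioned on $Y_j$.

For a half $a$ in part $j$ on an unexposed line, let $y_a=\Pr(a\subseteq g_j(\xi_j))$. Put $y_a=0$ for all other halves. A half on an unexposed line has at least $r-1$ elements outside $P$, so
$$y_a\le4K(8/M)^{r-1}=4\cdot8^{r-1}/M\le s^{-4}.$$
A half contained in $\xi_j$ is determined by any two of its elements. Hence $g_j(\xi_j)$ contains at most $s^2$ halves, and $\sum_ay_a\le2s^2$.

By (iii), the expected number of forbidden sets in $g_1(\xi_1)\cup g_2(\xi_2)$ is
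$$\sum_{ab\in\Gamma}y_ay_b\le2s^{-5}(2s^2)^2=8/s<1.$$
This contradicts certification. ∎

Sending a selection to the set of halves it contains is an embedding of value $2m^2>\alpha(G)$. Also $M^{r-2}=(n/2)^{1-3/(r+1)}\ge n^{1-\varepsilon}$ and $n=s^{O(1)}$. Theorem 2.3 follows from Theorems 3.1 and 7.1.

## 8. Iterating the intersection closure

**Lemma 8.1.** *Every inequality valid for $C_i$ can be derived from (STAB), without branching, by at most $(3n^2)^i$ cuts, each an $n$-constraint cut.*

*Proof.* By LP duality, an inequality valid for a nonempty polyhedron in $\mathbb R^n$ follows from at most $n$ of its defining inequalities. This settles $i=0$.

It also shows that an inequality valid for $C_{i+1}$ follows from at most $n$ inequalities, each valid for one corner polyhedron of $C_i$. Each of these is an $n$-constraint cut obtained from inequalities valid for $C_i$. By induction, at most $1+n+n^2(3n^2)^i\le(3n^2)^{i+1}$ cuts are needed. ∎

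For $i\le n^{\delta/2}$ and $n$ large, Lemma 8.1 gives a proof of the bound $\max\{\mathbf 1^Tx:x\in C_i\}$ of size less than $2^{n^\delta}$. Theorem 2.4 therefore follows from Theorem 2.1.
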